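\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat A}
\newcommand{\D}{\mat D}
\newcommand{\E}{\mat E}
\newcommand{\I}{\mat I}
\newcommand{\Pm}{\mat P}
\newcommand{\Um}{\mat U}
\newcommand{\V}{\mat V}
\newcommand{\W}{\mat W}
\newcommand{\X}{\mat X}
\newcommand{\Y}{\mat Y}
\newcommand{\hX}{\hat{\mat X}}
\newcommand{\hY}{\hat{\mat Y}}
\newcommand{\Proj}{\bm\Pi}
\newcommand{\tDelta}{\tilde{\bm\Delta}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tti}[1]{\|#1\|_{2\to\infty}}

\title{\textbf{A short proof of consistency and asymptotic normality for doubly unfolded adjacency spectral embedding}}
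\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with several edge types, observed repeatedly, can be embedded through the singular value decomposition of one block matrix. Baum, Sanna Passino and Gandy call this \textit{doubly unfolded adjacency spectral embedding} (DUASE), and prove a two-to-infinity norm bound and a central limit theorem for it. In this work, we derive both theorems from one exact identity: after a change of basis, the embedding is a least squares estimator plus a single remainder term. Bernstein's and Weyl's inequalities suffice to bound that term. No subspace perturbation theorem, Procrustes alignment, series expansion or leave-one-out singular vector is needed. The argument also removes a factor $\rho_n^{-1/2}$ from the original error bound, where $\rho_n$ is the sparsity factor, and relaxes the condition $\rho_n=\omega(n^{-1/4}\log n)$ to $\rho_n=\omega(n^{-1/2}\log^{3/2}n)$.
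\end{abstract}

\section{Introduction}

Spectral embedding turns the nodes of a network into points of a Euclidean space. Its use for inference usually rests on two guarantees: every point is close to its target, and the error at a given point is approximately Gaussian. For \textit{dynamic multiplex networks}, whose edges carry both a type and a time, \cite{Baum24} introduced DUASE and established both guarantees, as their Theorems~1 and~2. Their proof goes through thirteen intermediate propositions, many of which serve to compare the singular value decomposition (SVD) of the observed matrix with that of the matrix of edge probabilities.

In this work, we show that this comparison can be avoided. Write the observed matrix as $\A=\X\Y\tr+\E$, where $\X$ and $\Y$ hold the $d$-dimensional latent positions. Let $\Um\D\V\tr$ be its rank-$d$ truncated SVD, and let $\Proj$ project onto the orthogonal complement of the columns of $\Y$. The embedding $\hX=\Um\D^{1/2}$ then satisfies
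\begin{equation}\label{eq:identity}
\hX=\bigl\{\X+\E\Y(\Y\tr\Y)^{-1}\bigr\}\W+\E\Proj\E\tr\A\V\D^{-5/2},
\qquad \W=\Y\tr\V\D^{-1/2}.
\end{equation}
The matrix in braces is the least squares estimator of $\X$ when $\Y$ is known, and each row of its error is a sum of independent vectors. In the last term, the SVD enters only through a right factor, for which a spectral norm bound is enough. What is left, $\E\Proj\E\tr\A$, is an explicit polynomial in the noise. Both theorems follow from a bound on its rows.

\subsection{Notation}

\paragraph{Matrices.}
The $r$-th row of $\mat M$, regarded as a column vector, is $\mat M_r$, and $\sigma_1(\mat M)\ge\sigma_2(\mat M)\ge\cdots$ are the singular values. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\tti{\mat M}=\max_r\norm{\mat M_r}$. Thus $\tti{\mat M}\le\norm{\mat M}$ and $\tti{\mat M\mat N}\le\tti{\mat M}\norm{\mat N}$. Weyl's inequality is $|\sigma_\ell(\mat M+\mat N)-\sigma_\ell(\mat M)|\le\norm{\mat N}$.

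\paragraph{Asymptotic notation.}
Limits are taken as the number of nodes $n$ grows, with $d$ fixed, and $f\asymp g$ means that $f=O(g)$ and $g=O(f)$. An event has \textit{overwhelming probability} if its complement has probability $O(n^{-\gamma})$ for every $\gamma>0$. We use $\Op$ in the strong sense of \cite{Baum24}: $Z=\Op(f)$ if, for each $\gamma>0$, there is $C_\gamma$ with $\mathbb P(|Z|>C_\gamma f)\le n^{-\gamma}$ for all large $n$. Polynomially many such bounds with common constants hold simultaneously, by a union bound.

\subsection{Summary}

Section~\ref{sec:background} reviews earlier proofs and the ideas taken from them. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results} states the theorems. Complete proofs are in Appendices~\ref{app:intermediate}--\ref{app:clt}.

\section{Background}\label{sec:background}

Central limit theorems for random dot product graphs go back to \cite{Athreya16}, and were extended to multilayer and multipartite graphs by \cite{Jones20} and \cite{Modell22}. \cite{Baum24} adapt the scheme of \cite{Jones20}. They align the sample and population singular vectors by an orthogonal matrix, using the Davis--Kahan theorem, and show that this matrix nearly intertwines several powers of the two matrices of singular values. They then bound four residual terms for each embedding. One of these requires incoherence bounds, Wedin's theorem and a leave-one-out analysis, following \cite{Corneck26}; see also \cite{Abbe20}.

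The shortest earlier argument of this kind known to us is that of \cite{Cape19}, for symmetric matrices. Like \cite{Eldridge18}, they substitute the eigenvector equation into itself to obtain a series in powers of the noise. Their proof keeps the Davis--Kahan, alignment and intertwining steps, and takes entrywise concentration for those powers as a hypothesis. We borrow the substitution, but perform it only once.

The closest work in method is that of \cite{Bai20} on factor models. Up to normalisation, our $\W$ is their matrix $H_{NT,4}$, and Part~3 of the proof of Proposition~\ref{prop:expansion} plays the role of their Lemma~3 on equivalent rotations. They first prove consistency on average over rows, and use it to expand a fixed row in probability. They assume distinct limiting eigenvalues, and their Assumption~A3 postulates a bound of the type proved in Proposition~\ref{prop:noise}(iv). The splitting of the Gram matrix behind \eqref{eq:identity}, namely $\A\A\tr=\A(\I-\Proj)\A\tr+\E\Proj\E\tr$, is also known: it is used, for example, by \cite{Zhou23} for heteroskedastic principal component analysis.

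Our contribution is to combine this splitting with the alignment $\W$. The least squares term then appears exactly, so no preliminary consistency result is required, and the only remainder can be bounded uniformly over rows with overwhelming probability.

\section{Dynamic multiplex random dot product graphs}\label{sec:model}

The model and estimator in this section are due to \cite{Baum24}.

\subsection{Model}

There are $n$ nodes, $K=K_n$ layers and $T=T_n$ time points, and $[n]=\{1,\dots,n\}$.

\begin{definition}[DMPRDPG -- Dynamic multiplex random dot product graph]\label{def:model}
For $k\in[K]$ and $t\in[T]$, let $\mathcal X^k,\mathcal Y^t\subset\mathbb R^d$ satisfy $\bm x\tr\bm y\in[0,1]$ whenever $\bm x\in\mathcal X^k$ and $\bm y\in\mathcal Y^t$. Node $i$ has random positions $\bm\xi_i^k\in\mathcal X^k$ and $\bm\nu_i^t\in\mathcal Y^t$. Given $\rho_n\in(0,1]$, let $\X^k$ and $\Y^t$ have rows $\rho_n^{1/2}\bm\xi_i^k$ and $\rho_n^{1/2}\bm\nu_i^t$, $i\in[n]$. Conditional on all positions, the adjacency matrices $\A^{k,t}$ have zero diagonal and mutually independent entries
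\[
\A^{k,t}_{i,j}\sim\mathrm{Bernoulli}\{(\X_i^k)\tr\Y_j^t\},\qquad i\ne j,\ k\in[K],\ t\in[T].
\]
\end{definition}

Stack the $\X^k$ into $\X\in\mathbb R^{nK\times d}$ and the $\Y^t$ into $\Y\in\mathbb R^{nT\times d}$. Let $\A$ be the $nK\times nT$ matrix whose $(k,t)$ block is $\A^{k,t}$, and put $\Pm=\X\Y\tr$ and $\E=\A-\Pm$.

\subsection{Doubly unfolded adjacency spectral embedding}

\begin{definition}[DUASE]
Let $\D=\mathrm{diag}\{\sigma_1(\A),\dots,\sigma_d(\A)\}$, and let $\Um$ and $\V$ have orthonormal columns with $\A\V=\Um\D$ and $\A\tr\Um=\V\D$. The left and right embeddings are $\hX=\Um\D^{1/2}$ and $\hY=\V\D^{1/2}$. Their successive blocks of $n$ rows are denoted $\hX^k$ and $\hY^t$.
\end{definition}

\subsection{Key assumptions and sparsity}

\begin{assumption}\label{a:bounded}
The sets $\mathcal X^k$ and $\mathcal Y^t$ lie in a fixed bounded subset of $\mathbb R^d$.
\end{assumption}

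\begin{assumption}\label{a:rho}
Either $\rho_n\equiv1$ or $\rho_n\to0$, and $\rho_n=\omega(n^{-1/2}\log^{3/2}n)$.
\end{assumption}

\begin{assumption}\label{a:iid}
For each $k$, the vectors $\bm\xi_1^k,\dots,\bm\xi_n^k$ are independent copies of $\bm\xi^k\sim F_{X,k}$. For each $t$, the vectors $\bm\nu_1^t,\dots,\bm\nu_n^t$ are independent copies of $\bm\nu^t\sim F_{Y,t}$.
\end{assumption}

\begin{assumption}\label{a:KT}
$K\asymp T$ and $\max(K,T)=O(\log n)$.
\end{assumption}

\begin{assumption}\label{a:moments}
The averages $K^{-1}\sum_k\mathbb E[\bm\xi^k(\bm\xi^k)\tr]$ and $T^{-1}\sum_t\mathbb E[\bm\nu^t(\bm\nu^t)\tr]$ converge to invertible matrices $\tDelta_X$ and $\tDelta_Y$.
\end{assumption}

\begin{assumption}\label{a:clt}
With $\rho_\infty=\lim\rho_n$, the following limits exist and are positive definite for each fixed $\bm x\in\bigcup_k\mathcal X^k$ and $\bm y\in\bigcup_t\mathcal Y^t$:
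\begin{align*}
\V_Y(\bm x)&=\lim_{n\to\infty}\frac1T\sum_{t=1}^T\mathbb E\bigl[\bm x\tr\bm\nu^t(1-\rho_\infty\bm x\tr\bm\nu^t)\,\bm\nu^t(\bm\nu^t)\tr\bigr],\\
\V_X(\bm y)&=\lim_{n\to\infty}\frac1K\sum_{k=1}^K\mathbb E\bigl[\bm y\tr\bm\xi^k(1-\rho_\infty\bm y\tr\bm\xi^k)\,\bm\xi^k(\bm\xi^k)\tr\bigr].
\end{align*}
\end{assumption}

These are the six assumptions of \cite{Baum24}, with two relaxations: they require $\rho_n=\omega(n^{-1/4}\log n)$, and full rank for each individual second moment matrix. The bound in Assumption~\ref{a:bounded} is common to all layers and times, as it is in their proofs.

\section{Theoretical results}\label{sec:results}

The first result controls the error at all nodes, layers and times at once.

\begin{theorem}[Two-to-infinity norm bound]\label{thm:tti}
Under Definition~\ref{def:model} and Assumptions~\ref{a:bounded}--\ref{a:moments}, there are sequences of random invertible $d\times d$ matrices $\W_X$ and $\W_Y$, with $\W_X^{-1}=\W_Y\tr$, such that
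\[
\max_{k\in[K]}\tti{\hX^k\W_X^{-1}-\X^k}=\Op\biggl(\sqrt{\frac{\log n}{nT}}\biggr),\qquad
\max_{t\in[T]}\tti{\hY^t\W_Y^{-1}-\Y^t}=\Op\biggl(\sqrt{\frac{\log n}{nK}}\biggr).
\]
\end{theorem}

This implies Theorem~1 of \cite{Baum24}, whose rates are larger by the factor $\rho_n^{-1/2}\ge1$. The improved dependence on $\rho_n$ agrees with what \cite{Cape19} obtain for symmetric matrices. The second result is Theorem~2 of \cite{Baum24}. Here $\Phi(\cdot,\bm\Sigma)$ is the distribution function of $\mathcal N(\bm0,\bm\Sigma)$.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Suppose that Assumption~\ref{a:clt} also holds, and fix $i$, $k$ and $t$. With the matrices constructed for Theorem~\ref{thm:tti}, for all $\bm z\in\mathbb R^d$,
\begin{align*}
\mathbb P\bigl\{(nT)^{1/2}(\hX^k\W_X^{-1}-\X^k)_i\le\bm z\mid\bm\xi_i^k=\bm x\bigr\}&\to\Phi\bigl\{\bm z,\tDelta_Y^{-1}\V_Y(\bm x)\tDelta_Y^{-1}\bigr\},\\
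\mathbb P\bigl\{(nK)^{1/2}(\hY^t\W_Y^{-1}-\Y^t)_i\le\bm z\mid\bm\nu_i^t=\bm y\bigr\}&\to\Phi\bigl\{\bm z,\tDelta_X^{-1}\V_X(\bm y)\tDelta_X^{-1}\bigr\}.
\end{align*}
\end{theorem}

Assumption~\ref{a:iid} allows any dependence between the $K+T$ samples. In that generality the conditional probabilities are determined only for $F_{X,k}$-almost every $\bm x$ and $F_{Y,t}$-almost every $\bm y$, and we prove the limits in that sense. The original proof treats distinct nodes as independent, so that conditioning on node $i$ leaves the law of the other nodes unchanged. In that case we prove the limits for every $\bm x\in\mathcal X^k$ and $\bm y\in\mathcal Y^t$.

\section{Conclusion and discussion}

The latent positions are identifiable only up to an invertible transformation. We have used this freedom to choose the transformation that the singular vector equations themselves supply, after which both theorems reduce to facts about least squares. As in the original theorems, the edges are directed and conditionally independent; we do not treat undirected variants. The sparsity threshold in Assumption~\ref{a:rho} comes from bounding the cubic part of the remainder by $\norm{\E}^3$. This step does not reach the polylogarithmic degrees covered, for related models, by \cite{Cape19} and \cite{Modell22}.

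\appendix
\begin{center}{\Large\textbf{SUPPLEMENTARY MATERIAL}}\end{center}

Assumptions~\ref{a:bounded}--\ref{a:moments} are in force throughout. Put $s=\rho_nnT\asymp\rho_nnK$. Assumption~\ref{a:rho} gives
\begin{equation}\label{eq:scale}
\log n=o(s),\qquad s^{-1}\log^{3/2}n=o\{(nT)^{-1/2}\}.
\end{equation}
Transposing $\A$ exchanges $(\X,\Um,K)$ with $(\Y,\V,T)$ and preserves the model and the assumptions. Every bound below therefore has a transposed version.

Besides the inequalities of Weyl and Hoeffding and the Lindeberg--Feller theorem, we use only Bernstein's inequality \citep[Theorem~1.6.2]{Tropp15}. Let $\mat S_\ell$ be finitely many independent centred $m_1\times m_2$ matrices with $\norm{\mat S_\ell}\le b$, and let $v$ bound the spectral norms of $\sum_\ell\mathbb E[\mat S_\ell\mat S_\ell\tr]$ and $\sum_\ell\mathbb E[\mat S_\ell\tr\mat S_\ell]$. The inequality states that $\mathbb P(\norm{\sum_\ell\mat S_\ell}\ge\tau)\le(m_1+m_2)\exp\{-\tau^2/(2v+2b\tau/3)\}$ for $\tau>0$. For dimensions polynomial in $n$, this gives
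\begin{equation}\label{eq:bernstein}
\Bigl\|\sum_\ell\mat S_\ell\Bigr\|=\Op\bigl(\sqrt{v\log n}+b\log n\bigr).
\end{equation}

\section{Intermediate results and proofs}\label{app:intermediate}

Call the latent positions \textit{regular} if, in each of the $K+T$ samples of Assumption~\ref{a:iid}, the sample mean of every monomial of degree at most four is within $n^{-1/4}$ of its expectation.

\begin{proposition}[Latent positions]\label{prop:regular}
The positions are regular with overwhelming probability. Uniformly over regular positions, $\X\tr\X/(\rho_nnK)\to\tDelta_X$ and $\Y\tr\Y/s\to\tDelta_Y$. In particular, $\sigma_\ell(\X)\asymp\sigma_\ell(\Y)\asymp s^{1/2}$ for $\ell\in[d]$.
\end{proposition}

\begin{proof}
Regularity consists of $O(\log n)$ conditions on means of $n$ bounded independent variables. By Hoeffding's inequality, each fails with probability at most $2\exp(-\kappa n^{1/2})$, for a constant $\kappa>0$. The limits follow from the monomials of degree two and Assumption~\ref{a:moments}.
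\end{proof}

For the rest of this appendix we condition on regular positions and take $n$ large. Thus $\X$, $\Y$ and $\Proj=\I-\Y(\Y\tr\Y)^{-1}\Y\tr$ are non-random. All constants are uniform over regular positions.

\begin{proposition}[Exact identity]\label{prop:identity}
Equation~\eqref{eq:identity} holds whenever $\D$ is invertible.
\end{proposition}

\begin{proof}
Insert $\I=\Y(\Y\tr\Y)^{-1}\Y\tr+\Proj$ after $\A$ in $\hX=\A\V\D^{-1/2}$, and substitute $\V=\A\tr\A\V\D^{-2}$ in the second term:
\[
\hX=\A\Y(\Y\tr\Y)^{-1}\W+\A\Proj\A\tr\A\V\D^{-5/2}.
\]
Now $\A\Y(\Y\tr\Y)^{-1}=\X+\E\Y(\Y\tr\Y)^{-1}$, and $\A\Proj\A\tr=\E\Proj\E\tr$ because $\Proj\Y=\mat0$.
\end{proof}

The next proposition contains all the concentration bounds needed for the noise. None of them involves a singular vector.

\begin{proposition}[Noise bounds]\label{prop:noise}
The following hold:
\begin{enumerate}[label=(\roman*),nosep]
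\item $\norm{\E}=\Op(\sqrt{s\log n})$;
\item $\tti{\E\Y}=\Op(\sqrt{\rho_ns\log n})$;
\item $\norm{\X\tr\E\Y}=\Op(s\log n)$;
\item $\tti{\E\Proj\E\tr\X}=\Op(s\log^{3/2}n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The mean $\bar\E=\mathbb E[\E]$ vanishes outside the diagonals of the blocks. It has at most $T$ non-zero entries per row and $K$ per column, all in $[-1,0]$, so $\norm{\bar\E}\le\sqrt{KT}=O(\log n)$. The entries $\varepsilon_{rc}$ of $\E-\bar\E$ are independent and centred, with $|\varepsilon_{rc}|\le1$ and variance at most $\rho_n$.

(i) Apply \eqref{eq:bernstein} to $\E-\bar\E$, written as the sum of its single-entry matrices, with $b=1$ and $v=\rho_nn\max(K,T)=O(s)$. The terms of order $\log n$ are absorbed by \eqref{eq:scale}.

(ii) Row $r$ of $\E\Y$ is $\sum_c\varepsilon_{rc}\Y_c+O(\rho_n^{1/2}\log n)$. Apply \eqref{eq:bernstein} with $b=O(\rho_n^{1/2})$ and $v=\rho_n\norm{\Y}_F^2=O(\rho_ns)$, and take a union bound over $r$.

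(iii) Let $\mat B$ and $\mat C$ be non-random, with at most $d$ columns each. Apply \eqref{eq:bernstein} to $\sum_{r,c}\varepsilon_{rc}\mat B_r\mat C_c\tr$ with $b=\norm{\mat B}_F\norm{\mat C}_F\le d\norm{\mat B}\norm{\mat C}$ and $v=b^2$. Adding $\mat B\tr\bar\E\mat C$ gives
\begin{equation}\label{eq:bilinear}
\norm{\mat B\tr\E\mat C}=\Op(\norm{\mat B}\,\norm{\mat C}\log n),
\end{equation}
with constants independent of $\mat B$ and $\mat C$. Take $\mat B=\X$ and $\mat C=\Y$.

(iv) Let $\E^{(r)}$ be $\E$ with row $r$ set to zero. The $r$-th row of $\E\Proj\E\tr\X$ is
\[
\E_r\tr\Proj\E\tr\X=(\E_r\tr\Proj\E_r)\X_r\tr+\E_r\tr\mat C,\qquad \mat C=\Proj(\E^{(r)})\tr\X.
\]
The first term has norm at most $\norm{\E}^2\norm{\X_r}=\Op(s\log n)$. The matrix $\mat C$ is independent of $\E_r$, and $\norm{\mat C}\le\norm{\E}\norm{\X}=\Op(s\log^{1/2}n)$. Condition on $\mat C$ and apply \eqref{eq:bilinear} with $\mat B$ the $r$-th standard basis vector, a case which involves only $\E_r$. This shows that the second term is $\Op(s\log^{3/2}n)$. A union bound over $r$ completes the proof.
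\end{proof}

Define $\W_X=\W=\Y\tr\V\D^{-1/2}$ when this matrix exists and is invertible, and $\W_X=\I$ otherwise. Put $\W_Y=(\W_X\tr)^{-1}$, so that $\W_X^{-1}=\W_Y\tr$.

\begin{proposition}[Linear expansion]\label{prop:expansion}
We have
\begin{align*}
\tti{\hX\W_X^{-1}-\X-\E\Y(\Y\tr\Y)^{-1}}&=\Op(s^{-1}\log^{3/2}n),\\
\tti{\hY\W_Y^{-1}-\Y-\E\tr\X(\X\tr\X)^{-1}}&=\Op(s^{-1}\log^{3/2}n).
\end{align*}
\end{proposition}

\begin{proof}
\textit{1. Invertibility.} The $d$ non-zero singular values of $\Pm$ lie between $\sigma_d(\X)\sigma_d(\Y)$ and $\norm{\X}\norm{\Y}$, so they are of order $s$. For any fixed $\delta>0$, Proposition~\ref{prop:noise}(i) and \eqref{eq:scale} give $\norm{\E}\le\delta s$ with overwhelming probability. Work on this event, with $\delta$ small. By Weyl's inequality, $\sigma_\ell(\D)\asymp s$ for $\ell\in[d]$. A second application, to
\[
\X\W=(\A-\E)\V\D^{-1/2}=\Um\D^{1/2}-\E\V\D^{-1/2},
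\]
gives $\sigma_\ell(\X\W)\asymp s^{1/2}$. All singular values of $\X$ have this same order, so $\W$ is invertible and $\norm{\W},\norm{\W^{-1}}=O(1)$.

\textit{2. Left embedding.} By Proposition~\ref{prop:identity}, the matrix to be bounded is $\E\Proj\E\tr\A\V\D^{-5/2}\W^{-1}$. Since $\A=\X\Y\tr+\E$, Proposition~\ref{prop:noise} gives
\[
\tti{\E\Proj\E\tr\A}\le\tti{\E\Proj\E\tr\X}\norm{\Y}+\norm{\E}^3=\Op(s^{3/2}\log^{3/2}n).
\]
Multiplying by $\norm{\V\D^{-5/2}\W^{-1}}=O(s^{-5/2})$ proves the first claim.

\textit{3. Right embedding.} By transposition, the second claim holds with $\W_*=\X\tr\Um\D^{-1/2}$ in place of $\W_Y$, and $\norm{\W_*},\norm{\W_*^{-1}}=O(1)$. Together with the transpose of Proposition~\ref{prop:noise}(ii), this also gives $\tti{\hY}=\Op(1)$. It remains to replace $\W_*$ by $\W_Y$. From $\Um\tr\A\V=\D$, $\Um=\A\V\D^{-1}$ and $\V=\A\tr\Um\D^{-1}$,
\[
\I-\W_*\tr\W=\D^{-1/2}\Um\tr\E\V\D^{-1/2}=\D^{-3/2}\V\tr(\A\tr\E\A\tr)\Um\D^{-3/2}.
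\]
Expanding $\A=\Pm+\E$ and using Proposition~\ref{prop:noise},
\[
\norm{\A\tr\E\A\tr}\le\norm{\Y}\,\norm{\X\tr\E\Y}\,\norm{\X}+2\norm{\Pm}\,\norm{\E}^2+\norm{\E}^3=\Op(s^2\log n).
\]
Hence $\norm{\I-\W_*\tr\W}=\Op(s^{-1}\log n)$. The difference $\hY\W_Y^{-1}-\hY\W_*^{-1}=\hY(\W\tr\W_*-\I)\W_*^{-1}$ therefore has two-to-infinity norm $\Op(s^{-1}\log n)$, which proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:tti}}\label{app:tti}

\begin{proof}
Conditional on regular positions, Propositions~\ref{prop:regular} and~\ref{prop:noise}(ii) give
\[
\tti{\E\Y(\Y\tr\Y)^{-1}}=\Op\bigl(s^{-1}\sqrt{\rho_ns\log n}\bigr)=\Op\biggl(\sqrt{\frac{\log n}{nT}}\biggr).
\]
By \eqref{eq:scale}, the remainder in Proposition~\ref{prop:expansion} is of smaller order. The constants are uniform over regular positions, and the positions are regular with overwhelming probability, so the bound holds unconditionally. The right embedding is treated in the same way, using the second expansion in Proposition~\ref{prop:expansion}.
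\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}
First condition on an arbitrary sequence of regular positions with $\bm\xi_i^k=\bm x$. By Proposition~\ref{prop:expansion} and \eqref{eq:scale}, up to a term that tends to zero in probability, $(nT)^{1/2}(\hX^k\W_X^{-1}-\X^k)_i$ equals
\begin{equation}\label{eq:sum}
(\Y\tr\Y/s)^{-1}\sum_{t=1}^T\sum_{j=1}^ns^{-1/2}\bigl(\A^{k,t}_{i,j}-\rho_n\bm x\tr\bm\nu_j^t\bigr)\bm\nu_j^t.
\end{equation}
The prefactor tends to $\tDelta_Y^{-1}$. The summands with $j=i$ contribute $O(Ts^{-1/2})=o(1)$. The others are independent, centred and uniformly $O(s^{-1/2})$, so Lindeberg's condition holds. Their covariance matrices add up to
\[
\frac1{nT}\sum_{t=1}^T\sum_{j\ne i}\bm x\tr\bm\nu_j^t(1-\rho_n\bm x\tr\bm\nu_j^t)\,\bm\nu_j^t(\bm\nu_j^t)\tr.
\]
Each term is a polynomial in $\bm\nu_j^t$ of degree at most four, with bounded coefficients. Regularity and Assumption~\ref{a:clt} therefore show that this matrix tends to $\V_Y(\bm x)$. By the Lindeberg--Feller theorem, \eqref{eq:sum} converges in law to $\mathcal N\{\bm0,\tDelta_Y^{-1}\V_Y(\bm x)\tDelta_Y^{-1}\}$, and so does the scaled error. The limit is non-degenerate, so the distribution functions converge at every $\bm z$.

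Since the sequence was arbitrary, this convergence is uniform over regular positions with $\bm\xi_i^k=\bm x$. Averaging over the positions, it remains to show that
\[
q_n(\bm x)=\mathbb P(\text{the positions are not regular}\mid\bm\xi_i^k=\bm x)\to0.
\]
By Proposition~\ref{prop:regular}, $\int\sum_nq_n\,\mathrm dF_{X,k}<\infty$, so $q_n(\bm x)\to0$ for almost every $\bm x$. If distinct nodes are independent, the conditioning affects only one term of each sample mean, and that term is $O(1/n)$. Hoeffding's inequality for the other $n-1$ terms then gives $q_n(\bm x)\to0$ for every $\bm x\in\mathcal X^k$.

The same argument, applied to the second expansion in Proposition~\ref{prop:expansion} with $\rho_nnK$ in place of $s$, proves the limit for the right embedding.
\end{proof}

\end{document}
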